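# MUST A NON-BAYESIAN UPDATER MAKE UP HER MIND?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper uses the prior-bias model of Epstein, Noor and Sandroni [8, 9] (henceforth ENS) to ask: *Which non-Bayesian updaters eventually settle on a forecast, right or wrong?*

The agent in that model sees i.i.d. data and entertains finitely many parameters, one of them true. ENS prove that she learns the truth almost surely if she underreacts, and with positive probability if she overreacts or does some of each. Their theorem does not say what happens on the remaining paths. Their discussion suggests that forecasts converge to something whenever the degree of reaction is fixed before the signal arrives, and they conjecture nonconvergence only when it is not. However, the submartingale behind this suggestion controls only the probability assigned to the truth, and is uninformative once that probability tends to zero.

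We show that an agent who always overreacts does make up her mind, almost surely. For an agent who mixes the two biases according to a periodic schedule, we give a necessary and sufficient condition: forecasts converge in every model if and only if one explicit number Δ, computed from the schedule, is nonpositive. In that case finitely many inequalities identify her possible limits and determine whether she learns the truth almost surely. If Δ is positive, forecasts can fluctuate forever, and *no algorithm* can determine whether she learns the truth almost surely. This second case includes any agent who underreacts by a fixed amount except for a sufficiently rare, regular overreaction.

Nonconvergence is familiar when the truth is excluded from the agent's model or when data depend on actions; see Berk [4], Nyarko [15], Bohren and Hauser [7] and, for the ENS rule with underreaction, Bervoets, Faure and Renou [5]. Here the data are exogenous and the prior gives the truth positive weight. Our convergence proofs use local stability and Kullback–Leibler orderings in the spirit of [7] and of Frick, Iijima and Ishii [10]. Our negative result shows that, when Δ > 0, no computable refinement of such criteria can be complete.

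Undecidability is known for the stability of constrained random walks (Gamarnik [11]) and for reachability from a given point under deterministic replicator dynamics (Andrade, Frongillo and Piliouras [1]; see also Hirota [12]). We borrow the coding of tapes by real numbers from Moore [14], computation by piecewise constant velocities from Asarin, Maler and Pnueli [2], and the use of mortality to control all trajectories from Blondel et al. [6]. In our problem the updating rule is fixed, only the likelihoods may be chosen, and the conclusion must withstand sampling noise from every prior.

Section 2 states the results and Section 3 proves them.

## 2. CONVERGENCE OF FORECASTS

A *model* consists of a finite signal set $S$, a finite parameter set $\Theta$, distinct and strictly positive likelihoods $\ell_i$ on $S$ for $i\in\Theta$, and a true parameter $\theta^*$, written $*$ in subscripts. Under $P^*$ the signals $s_1,s_2,\dots$ are i.i.d. with law $\ell_*$. They generate the filtration $(\mathcal S_t)$. Priors $\mu_0$ have full support. The forecast at time $t$ is $m_t=\sum_i\mu_t(i)\ell_i$.

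The ENS law of motion gives weight $\gamma_{t+1}$ to the current belief and $1-\gamma_{t+1}$ to its Bayesian update:

$$\mu_{t+1}(i)=\mu_t(i)\left(\gamma_{t+1}+(1-\gamma_{t+1})\frac{\ell_i(s_{t+1})}{m_t(s_{t+1})}\right).\tag{2.1}$$

Positive weights describe underreaction and negative weights overreaction. Throughout, $\gamma_{t+1}$ is $\mathcal S_t$-measurable and lies in an interval $[\underline\gamma,\overline\gamma]$ with $\underline\gamma<0$ and $\overline\gamma<1$.

Overreaction is compatible with nonnegative beliefs only if signals are not too strong. Call a model *admissible* if

$$\ell_i(s)/\ell_j(s)<R\equiv1+1/|\underline\gamma|\quad\text{for all }i,j,s.$$

This says exactly that the factor in (2.1) is positive at all beliefs and all weights in the interval. Forecasts are *eventually correct* on a path if $m_t\to\ell_*$, and they *diverge* if $m_t$ has no limit.

### 2.1. Overreaction

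**Theorem 2.1.** *Suppose that $\overline\gamma<0$. Then in every admissible model and from every prior, $\mu_t$ converges $P^*$-a.s. to a point mass.*

The weights may depend on past signals in any way. The reason for convergence is that an overreacting agent who is nearly sure of one parameter can be drawn systematically only toward parameters that are closer to the truth in relative entropy. She may stop short of the truth, but she cannot go around in a circle.

### 2.2. Mixed Reaction

A *schedule* is a list $(\gamma_1,\dots,\gamma_L)$ of deterministic weights, repeated forever, with $\underline\gamma=\min_k\gamma_k<0$. (If no weight is negative, forecasts are eventually correct a.s. by [8, Theorem 2.1(a)].) Define

$$\Phi(r)=\sum_{k=1}^L\log\big(\gamma_k+(1-\gamma_k)r\big),\qquad \sigma=\sum_{k=1}^L(1-\gamma_k),\qquad \Delta=\Phi(R)-\sigma\log R.$$

Since $\sigma=\Phi'(1)$, the number $\Delta$ compares the agent's response to the strongest admissible evidence with the log-linear extrapolation of her response to weak evidence.

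When she is nearly sure of $j$, the log-probability of $i$ changes on average over one pass through the schedule by approximately

$$A_{ij}=\sum_s\ell_*(s)\,\Phi\big(\ell_i(s)/\ell_j(s)\big).\tag{2.2}$$

Call $j$ *stable* if $A_{ij}<0$ for all $i\ne j$. The truth is stable by Jensen's inequality.

**Theorem 2.2.** *Fix a schedule.*

*(a) Suppose that $\Delta\le0$. In every admissible model and from every prior, $\mu_t$ converges $P^*$-a.s. to a point mass on a stable parameter, and each stable parameter is the limit with positive probability. Thus forecasts are eventually correct $P^*$-a.s. if and only if $\theta^*$ is the only stable parameter.*

*(b) Suppose that $\Delta>0$. There is an admissible model in which $\theta^*$ is the only stable parameter, and yet from every prior forecasts diverge with positive probability. This probability is arbitrarily close to one for suitable priors.*

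Part (a) covers every schedule without positive weights. It also covers the symmetric alternation $(g,-g)$, for which $\sigma=2$ and $e^{\Phi(r)}=r^2-g^2(r-1)^2$. Part (b) applies whenever $\sum_k\gamma_k(1-\gamma_k)\ge0$; see (3.2). Hence adding enough periods of a fixed underreaction to any schedule destroys the guarantee of convergence, although each bias on its own yields convergence.

For a small example, take the schedule $(\frac12,-\frac1{10})$, so that $R=11$, and

$$\ell_1=(\tfrac12,\tfrac14,\tfrac14),\qquad\ell_2=(\tfrac14,\tfrac12,\tfrac14),\qquad\ell_*=(\tfrac{1-b}2,\tfrac{1-b}2,b),$$

with $b$ slightly above $\frac1{44}$. At beliefs that exclude $\theta^*$, the drift of its log-probability contains the term $b\log(4.4b-0.1)$, and all other terms are bounded above. So for $b$ close to $\frac1{44}$ the drift is negative near these beliefs, and $\mu_t(\theta^*)\to0$ with high probability if $\mu_0(\theta^*)$ is small. But $A_{12}=A_{21}=\frac{1-b}2\log1.063125>0$, so neither false parameter is stable. By Lemma 3.3, forecasts then diverge.

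One might hope to replace stability by a better test when $\Delta>0$. Our last result rules this out. Call a model *algebraic* if $\ell_*$ is rational and the other likelihoods are real algebraic numbers. Such models have finite exact descriptions.

A Turing machine is *mortal* if it halts from every state and every two-way infinite tape. Hooper [13] proved that no algorithm decides whether a given machine is mortal.

**Theorem 2.3.** *Fix a schedule of rational weights. Consider the problem of deciding, given an admissible algebraic model, whether forecasts from the uniform prior are eventually correct $P^*$-a.s.*

*(a) If $\Delta\le0$, the problem is decidable.*

*(b) If $\Delta>0$, it is undecidable. More precisely, from any Turing machine one can compute an admissible algebraic model whose only stable parameter is $\theta^*$ and which has the following property. From every prior, forecasts are eventually correct $P^*$-a.s. if the machine is mortal, and diverge with positive probability otherwise.*

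The proof of (b) constructs an agent who is nearly always almost sure of something. Her log-beliefs then move along the column of $A$ belonging to her current favorite, as in fictitious play. When $\Delta>0$, favorites can displace one another around long cycles, and rare strong signals let us tune $A$ so that the succession of favorites executes a program. The steps take geometrically increasing amounts of time, which keeps sampling error under control. If the program halts or is executed incorrectly, the truth takes over.

The models so constructed are large and finely tuned, and some of their likelihood ratios are close to $R$. We do not claim that they are typical. The divergence in the example above, on the other hand, survives small changes in the likelihoods.

## 3. PROOFS

Group time into blocks of $L$ periods, taking $L=1$ for Theorem 2.1. Write $\mu^n=\mu_{nL}$ and $x_i^n=\log\mu^n(i)$, and let $d(\mu)=1-\max_i\mu(i)$ measure doubt. By admissibility, $x^n$ has bounded increments, and $\mu^n\to\delta_j$ implies $\mu_t\to\delta_j$. *Drift* means conditional expected increment. Positive constants $c,C$ may change from line to line.

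Azuma's inequality gives two facts, with rates depending only on $c$ and $C$.

(A1) A martingale with $M^0=0$ and increments bounded by $C$ is $o(n)$ a.s. The probability that $|M^n|\le(H+n)^{2/3}$ for all $n$ tends to one as $H\to\infty$.

(A2) Let $Y^n$ have increments bounded by $C$, and drift at most $-c$ before a stopping time. The probability that $Y^n\le Y^0+b-cn/2$ up to and including that time tends to one as $b\to\infty$.

**Lemma 3.1.** *Let $\epsilon,\eta>0$. From any belief with $\mu(j)\ge\epsilon$, the probability of reaching $\mu(j)>1-\eta$ at the end of some block is bounded away from zero, uniformly over beliefs, dates and histories.*

**Proof.** Suppose for the moment that future signals are drawn from $\ell_j$. By [8, Theorem 2.1(b)], forecasts are eventually correct with positive probability whenever $\Theta$ is finite, the data-generating parameter has positive prior weight, and $\gamma_{t+1}$ is $\mathcal S_t$-measurable and bounded away from one. So $m_t\to\ell_j$ with positive probability. On this event, Jensen's inequality makes the drift of $\log\mu_t(i)$ eventually at most $-c$ for each $i\ne j$ in the support. By (A1), $\mu_t(j)\to1$ on some path. Hence some finite string of blocks leads to $\mu(j)>1-\eta$.

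A rule for future weights is a point in a product of copies of $[\underline\gamma,\overline\gamma]$. The pairs consisting of such a rule and a belief with $\mu(j)\ge\epsilon$ form a compact set, and a string that works for one pair works for nearby pairs. So finitely many strings suffice. Each has positive $P^*$-probability. ■

Say that $j$ *resists* $i$ if the drift of $x_i^n$ is at most $-c$ whenever $\mu^n$ lies in some fixed neighborhood of $\delta_j$.

**Lemma 3.2.** *Partition $\Theta\setminus\{j\}$ into $U$ and $V$, where $j$ resists every member of $V$. Almost surely, if $\limsup\mu^n(j)>0$ and $\mu^n(U)\to0$, then $\mu^n(j)\to1$. If $U$ is empty, then $\mu^n(j)\to1$ with positive probability.*

**Proof.** Let the drift bounds hold on $\{\mu(j)\ge1-2\eta\}$. Suppose that $\mu^n(j)$ is close enough to one. By (A2), with conditional probability at least $\frac12$ we have $\mu^k(V)\le\eta e^{-c(k-n)/2}$ up to and including the first exit from that set. If an exit occurs, $\mu^k(U)>\eta$ at that date. Otherwise $\mu^k(V)\to0$.

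Define
$$G_l=\{\mu^k(V)\to0\}\cup\{\mu^k(U)>\eta\text{ for some }k\ge l\}.$$
By Lemma 3.1, $P^*(G_l\mid\mathcal S_{nL})\ge c(\epsilon)>0$ whenever $n\ge l$ and $\mu^n(j)\ge\epsilon$. By Lévy's zero-one law, every $G_l$ occurs a.s. on $\{\limsup\mu^n(j)>0\}$. This gives the first assertion. The second follows from $P^*(G_0)>0$. ■

**Proof of Theorem 2.1:** Let $K_i=\sum_s\ell_*(s)\log(\ell_*(s)/\ell_i(s))$. For $\gamma<0$ and $r\neq1$, Bernoulli's inequality gives $\gamma+(1-\gamma)r<r^{1-\gamma}$. So for $i\ne j$,

$$\sum_s\ell_*(s)\log\Big(\gamma+(1-\gamma)\tfrac{\ell_i(s)}{\ell_j(s)}\Big)<(1-\gamma)(K_j-K_i).$$

By continuity and compactness of $[\underline\gamma,\overline\gamma]$, $j$ resists every $i\neq j$ with $K_i\ge K_j$. Apply Lemma 3.2 to each $j$, with $U=\{i:K_i<K_j\}$. On a given path, let $j$ minimize $K_j$ among the parameters with $\limsup\mu^n(j)>0$. Then $\mu^n(U)\to0$, so $\mu^n(j)\to1$ outside a null set. ■

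From now on the weights follow a schedule. Then $(\mu^n)$ is a Feller Markov chain on the closed simplex, with transition operator $\Pi$. The drift of $x^n$ is $D(\mu^n)$, where $D$ is Lipschitz on the closed simplex, and

$$x^n=x^0+\sum_{k<n}D(\mu^k)+M^n,\qquad D_i(\delta_j)=A_{ij},\qquad|D(\mu)-A\mu|\le Cd(\mu).\tag{3.1}$$

Here $M$ is a martingale with bounded increments. In particular, $j$ resists $i$ if $A_{ij}<0$.

**Lemma 3.3.** *Almost surely, if $m_t$ converges, then $\mu_t\to\delta_j$ for a stable $j$.*

**Proof.** If $s_{t+1}=s$, then $m_{t+1}(s)-m_t(s)$ equals $(1-\gamma_{t+1})/m_t(s)$ times the variance of $i\mapsto\ell_i(s)$ under $\mu_t$. Since the likelihoods are distinct, $d(\mu_t)\ge\epsilon$ implies that some signal moves the forecast by at least $c(\epsilon)$. By the conditional Borel–Cantelli lemma, convergence of $m_t$ a.s. implies $d(\mu_t)\to0$. Because log-beliefs have bounded increments, $\mu_t\to\delta_j$ for some $j$.

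Work on the event $\mu_t\to\delta_j$. By (3.1), $x_i^n/n\to A_{ij}$. Hence all $A_{ij}\le0$, and $\mu^n(i)$ is summable for $i\in V\equiv\{i:A_{ij}<0\}$. Suppose that $Z\equiv\{i\ne j:A_{ij}=0\}$ is nonempty. For $i\in Z$, the strict Jensen inequality at $\delta_j$ and continuity give $E^*[\mu^{n+1}(i)\mid\mathcal S_{nL}]\ge(1+c)\mu^n(i)$ near $\delta_j$.

Put $Y^n=\max_{i\in Z}\big(x_i^n+b\mu^n(i)\big)$, where $b>0$. If $i$ attains the maximum, then it is the most likely member of $Z$, so $D_i(\mu^n)\ge-C|Z|\mu^n(i)-C\mu^n(V)$. With $b=C|Z|/c$, the drift of $Y^n$ is therefore eventually at least $-C\mu^n(V)$.

A process bounded above has a finite limit a.s. on the event that the negative parts of its drifts are summable (Robbins and Siegmund [16]). But $Y^n\to-\infty$ on our event, so that event is null. ■

**Proof of Theorems 2.2(a) and 2.3(a):** Let $\Psi(r)=\Phi(r)-\sigma\log r$ for $r>1/R$. Then $\Psi(1)=0$, $\Psi(R)=\Delta$, and

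$$\Psi'(r)=\frac{r-1}{r^2}\,\phi(r),\qquad\phi(r)=\sum_k\frac{\gamma_k(1-\gamma_k)r}{\gamma_k+(1-\gamma_k)r},\qquad\phi'(r)=\sum_k\frac{\gamma_k^2(1-\gamma_k)}{(\gamma_k+(1-\gamma_k)r)^2}>0.\tag{3.2}$$

If $\phi(1)\ge0$, then $\Delta>0$. So $\Delta\le0$ implies $\phi(1)<0$. In that case $\Psi$ strictly increases on $(1/R,1)$. On $(1,R)$ it strictly decreases and then possibly strictly increases, ending at $\Delta\le0$. Hence $\Psi<0$ on $(1/R,R)\setminus\{1\}$, and $A_{ij}<\sigma(K_j-K_i)$ for $i\ne j$.

The proof of Theorem 2.1 now gives convergence to a point mass. Lemma 3.3 shows that the limit is stable, and Lemma 3.2 that every stable parameter occurs.

For rational weights and an algebraic model, $e^{A_{ij}}$ is a computable algebraic number. It can be compared exactly with one, so stability is decidable. ■

The remaining proofs require a lemma saying that doubt is rare. Its escape argument is the average Lyapunov function method of Benaïm and Schreiber [3, Theorem 4.1].

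**Lemma 3.4.** *Suppose that $A_{ij}+A_{ji}<0$ for all $i\neq j$. For every $\epsilon>0$ there are a constant $C_\epsilon$, independent of the prior, and a martingale $\tilde M$ with $\tilde M^0=0$ and increments bounded by $C_\epsilon$, such that*

$$\sum_{k=n}^{n'-1}d(\mu^k)\le\epsilon(n'-n)+C_\epsilon+\tilde M^{n'}-\tilde M^n\quad\text{for all }n\le n'.\tag{3.3}$$

*In particular, $\sum_{k<n}d(\mu^k)=o(n)$ a.s.*

**Proof.** For continuous $f$, write $f_T=\frac1T\sum_{k<T}\Pi^kf$. Limit points of averaged laws of a Feller chain are invariant. So on any compact invariant set, $\limsup_T\max f_T$ is at most the largest integral of $f$ against an invariant probability on that set.

We show that invariant probabilities are carried by the vertices. The support of a belief never changes. So otherwise there is a minimal $F\subset\Theta$, with $|F|\ge2$, such that the beliefs with support $F$ carry an invariant probability $\pi$. Restrict attention to the face spanned by $F$. For a probability vector $q$ on $F$, let $Z$ be the set of beliefs that vanish somewhere on the support of $q$.

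We can choose $q$ so that $\sum_iq_iA_{ij}<0$ for every vertex $\delta_j\in Z$. Indeed, by the minimax theorem, either some $q$ satisfies this for all $j\in F$, or some probability vector $y$ on $F$ has $(Ay)_i\ge0$ for all $i\in F$. In the second case $y^\top Ay\ge0$, which forces $y=\delta_k$ for some $k$. Then $A_{ik}\ge0$, hence $A_{ki}<0$, for all $i\in F\setminus\{k\}$. So $q=\delta_k$ works.

Let $f=q\cdot D$. By minimality of $F$, invariant probabilities on $Z$ are carried by vertices. So $f_T<0$ on $Z$ for some $T$, and by compactness $f_T\le-c$ wherever $q\cdot\log\mu$ is sufficiently negative. From any belief with support $F$, Lemma 3.1 lets the chain come arbitrarily near a vertex in $Z$. By (A2), $q\cdot x^{nT}\to-\infty$ with positive probability. This is impossible for the stationary chain started from $\pi$.

Thus $d_T\le\epsilon$ everywhere for some $T$. The function $u=\sum_{k<T}(1-\frac{k+1}T)\Pi^kd$ satisfies $u-\Pi u=d-d_T$. Summing $d\le\epsilon+u-\Pi u$ along the path gives (3.3). ■

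**Proof of Theorems 2.2(b) and 2.3(b):** Let $\Delta>0$ and let $\mathcal T$ be a Turing machine. The construction uses constants $N,\lambda,\beta,B,\kappa$, to be fixed in this order and depending only on the schedule. Here $N\ge27$ is a multiple of 9, $\beta>5$ and $B\ge\beta^3$ are integers, and $\kappa\in(0,1]$ is rational.

*Step 1: Flowcharts.* A *flowchart* is a finite directed graph operating on three infinite stacks of bits. Its edges are called *wires*, and its nodes are of four kinds.

- A *pop* removes the top bit of a specified stack and leaves by one of two wires, according to that bit.
- A *push* adds a specified bit to a specified stack and has one outgoing wire.
- A *join* does nothing and has one outgoing wire.
- A *stop* has no outgoing wire.

Joins have at most two incoming wires, and other nodes at most one. A *run* is an infinite execution, from any node and any stack contents. It is *tame* if no stack ever contains three equal consecutive bits and, for each stack, the cumulative number of pops minus pushes is bounded above.

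Claim 1: From $\mathcal T$ one can compute a flowchart that has no run if $\mathcal T$ is mortal, and a tame run otherwise.

Proof: Describe a position of $\mathcal T$ by its state, its scanned symbol, and two stacks of symbols holding the halves of the tape. A new symbol # stands for unexplored tape. Each transition, together with a choice $b$ of the next scanned symbol, gives two *rules*. Both push the written symbol on one stack. The first pops $b$ from the other stack. The second requires # on top of the other stack, leaves it there, and guesses $b$.

Each rule is injective, and its domain and range can be recognized from the state, the scanned symbol and the tops of the stacks. A chain of $n$ rules describes $n$ steps of $\mathcal T$ on some tape. If $\mathcal T$ is mortal, chain lengths are therefore bounded, by König's lemma. Otherwise an infinite chain starts from a position with both stacks filled with #.

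Search the chains depth first, trying the rules in a fixed order. When one applies, apply it, push its name on the third stack, and return to the first rule. When the list is exhausted, pop the third stack. If this yields a rule whose range contains the current position, undo that rule and continue with the next one. Otherwise stop.

If chain lengths are bounded, the search stops whatever the stacks contain. Indeed, by induction on the longest chain from a position, the search returns to that position with the list exhausted and the third stack restored. It then stops or moves to a position with a strictly longer chain. If instead the search starts from the position above with an infinite chain, it never exhausts the list there. So it never stops and never reads below the initial top symbols.

Code all symbols by words of equal length made of the pairs 01 and 10, and stop on reading any other word. Each trial or undoing of a rule is a loop-free piece of flowchart, so an execution begun at any node either stops or enters the search. The endless search, begun with all stacks filled with #, is tame. ■

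Now insert joins to replace every wire by a path of $N/9$ wires. Afterwards there are no loops, and at most one wire connects any two nodes.

*Step 2: Registers.* Give each node nine real registers of its own: $\mathsf a,\mathsf b,\mathsf c$ and six others. Each wire is attached to a node through a *port*, an ordered list of eight of its registers grouped into four pairs. Pairs 1–3 represent the stacks, and pair 4 is scrap.

A pop or push acts on the pair of its stack, a join on pair 4, and a stop on pair 1. The table specifies that pair. The six other registers form the remaining three pairs, in the same way in every port of the node.

| node | velocity of $(\mathsf a,\mathsf b,\mathsf c)$ | entry pair | exit pair | $\omega(\mathsf c)$ |
|---|---|---|---|---|
| pop, stop | $(-1,-1,\beta)$ | $(\mathsf a,\mathsf b)$ | $(\mathsf c,\mathsf b)$ for bit 0; $(\mathsf a,\mathsf c)$ for bit 1 | $\beta/2$ |
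| push | $(\beta,\beta,-1)$ | $(\mathsf c,\mathsf b)$ for bit 0; $(\mathsf a,\mathsf c)$ for bit 1 | $(\mathsf a,\mathsf b)$ | $1/(2\beta)$ |
| join | $(\beta,\beta,-1)$ | $(\mathsf c,\mathsf b)$ for one wire; $(\mathsf c,\mathsf a)$ for the other | $(\mathsf a,\mathsf b)$ | $1$ |

All other registers $r$ have $\omega(r)=1$. A register with content $z_r$ has *reading* $z_r/\omega(r)$.

A *phase* $p$ is a set of nine registers with a velocity vector $v_p$ supported on it. Each node has one phase, its *gate*, consisting of its own registers, with the velocity in the table. A wire from the exit port $(o_1,\dots,o_8)$ to the entry port $(e_1,\dots,e_8)$ has eight phases. The $k$th is $\{o_k,\dots,o_8,e_1,\dots,e_k\}$, and its nonzero velocities are

$$v(o_k)=-1,\qquad v(e_k)=\begin{cases}B\,\omega(e_k)/\omega(o_k)&k\le6,\\ \beta&k=7,8,\end{cases}\qquad v(o_l)=\beta\ \text{ for }l\in\{7,8\},\ l>k.$$

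All positive velocities are at least $\beta$.

Write $p\to q$ if $q$ directly follows $p$ along the flowchart. Then $p\setminus q$ is a single register, called *out*, with $v_p(\mathrm{out})=-1$. Likewise $q\setminus p$ is a single register, called *in*, with $v_q(\mathrm{in})\ge\beta$. No third phase contains $p\cap q$, because different wires at a node use different sets of eight registers and at most one wire connects two nodes. Finally, each phase has a *height* in $\mathbb Z_N$, which is zero at the original gates and rises by one along each arrow.

An *ideal trajectory* starts in a gate, with positive contents on an entry port and zeros elsewhere. In phase $p$ it moves with velocity $v_p$, and it passes to a successor $q$ when the register $p\setminus q$ is emptied. At a pop, we require that $\mathsf a$ and $\mathsf b$ not empty together.

Let a stack pair have readings $(u,u')$, and put $\alpha=u/(u+u')$. By the table, gates preserve $u+u'$. A pop reads the first binary digit $b$ of $\alpha$ and replaces $\alpha$ by $2\alpha-b$. A push of $b$ replaces it by $(\alpha+b)/2$. A wire multiplies $u$ and $u'$ by $B$. So, by taking binary expansions, an infinite ideal trajectory yields a run, and a tame run yields an infinite ideal trajectory.

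*Step 3: The target matrix.* Let $\Theta$ consist of the phases, $\theta^*$, and *guards*. There is a guard $\{p,q\}$ for every two distinct phases not linked by an arrow, and a guard $\{p,p\}$ for every stop gate $p$. Define linear forms in the contents $z$ and a time $\tau$:

$$W_p(z,\tau)=-\sum_{r\notin p}z_r,\qquad W_{\{p,q\}}=\tfrac12(W_p+W_q)+\kappa\tau,\qquad W_*=-\beta\tau.$$

Put $\hat A_{ip}=W_i(v_p,1)$ for phases $p$, and $\hat A_{*g}=1$ for guards $g$. The diagonal of $\hat A$ is zero and all remaining entries are $-\beta$.

Say that $i$ is *ahead of* $j$ in three cases: both are phases and $i$ is reached from $j$ by one to nine arrows; $i$ is a guard and $j$ a phase; $i=\theta^*$ and $j$ is a guard. Comparing heights shows that this relation is asymmetric.

Claim 2: All entries of $\hat A$ are at most 3. For $i\ne j$, $\hat A_{ij}\le2-\beta$ unless $i$ is ahead of $j$. Hence $\hat A_{ij}+\hat A_{ji}<0$.

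Proof: For phases, $\hat A_{qp}=-\sum_{r\in p\setminus q}v_p(r)$. This is at most 2, and it is at most $2-\beta$ unless $q$ contains every register that $p$ fills. Suppose that $q\neq p$ does contain them.

If $p$ is phase $k\le7$ of a wire, it fills $e_k$ and $o_8$, so $q$ is a later phase of that wire. If $p$ is phase 8, it fills $e_8$, which belongs to no other incoming wire, so $q$ is the next gate or lies on a wire leaving it. If $p$ is a gate, no entry port contains all the registers it fills, so $q$ lies on an outgoing wire. In each case $q$ is ahead of $p$. The bounds on the other entries are immediate. ■

*Step 4: The likelihoods.*

Claim 3: For suitable $N$, $\lambda>0$ and $\beta$, and for all $B$ and $\kappa$, there is an admissible model with $\ell_*$ rational and $A=\lambda\hat A$. It has, for each $i$, a signal $s_i$ to which all other parameters give the same likelihood and $i$ gives a smaller one.

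Proof: Since $\Psi(R)>0$, we can fix $\rho\in(1,R)$ with $\Psi(\rho)>0$. We first construct likelihoods, not yet distinct, whose matrix (2.2), denoted $A^0$, is positive whenever $i$ is ahead of $j$.

Take signals $s\in\mathbb Z_N\cup\{s',s''\}$ with $\ell_i(s)=\epsilon\pi_sr_i(s)$, and one further signal carrying the remaining probability. Below, $r_i(s)=1$ unless otherwise stated.

- For $s\in\mathbb Z_N$, let $\pi_s=1/N$. A phase of height $h$ has $r(s)=\rho^{-\{(h+s)/N\}}$, where braces denote the fractional part.
- For $s'$, let $\pi_{s'}$ be a large integer. Phases have $r(s')=1/\rho$.
- For $s''$, let $\pi_{s''}=1$. Phases and guards have $r(s'')=1/\rho$.

As $\epsilon\to0$,
$$A^0_{ij}/\epsilon\longrightarrow\sum_s\pi_s\Big[\Phi\big(r_i(s)/r_j(s)\big)-\sigma\big(r_i(s)-r_j(s)\big)\Big].$$

If phase $i$ is $k\le9$ arrows ahead of phase $j$ and $y=k/N$, the limit is
$$(1-y)\Phi(\rho^{-y})+y\Phi(\rho^{1-y})=y\Psi(\rho)+O(y^2),$$
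which is positive for large $N$. Next, $\Phi(\rho)-\sigma(1-1/\rho)\ge\Psi(\rho)>0$. So $s'$ makes the limit positive for a guard against a phase, and $s''$ does so for $\theta^*$ against a guard. Fix a small rational $\epsilon$ for which these signs hold and all likelihood ratios are below $R$.

Only $N+2$ types of likelihood occur, and they do not depend on $\mathcal T$. By Claim 2 we can choose a small rational multiple $\lambda$ of $\log2$, and then a large $\beta$, so that $\lambda\hat A_{ij}<A^0_{ij}$ for all $i\ne j$.

We now lower the entries. Fix $r_0\in(1/R,1)$ and add signals with $\ell_k(s)=\epsilon'r_k(s)/r_*(s)$, rescaling each old likelihood to keep its total mass one.

- For each $i$, the signal $s_i$ has $r_i=r_0$ and all other $r_k=1$.
- For each $i\ne j$, the signal $s_{ij}$ has $r_j=1$, $r_i=1/R+e^{-y_{ij}/\epsilon'}$, and all other $r_k=r_0$.

Let $L_0$ be the number of weights in the schedule equal to $\underline\gamma$. For $y=(y_{ij})$ in a compact subset of the open positive orthant and $\epsilon'$ small, the model is admissible, and uniformly
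$$A_{ij}(y)=A^0_{ij}-L_0y_{ij}+O(\epsilon').$$
This is because the only ratio at $s_{ij}$ that approaches the singularity of $\Phi$ is $r_i/r_j$.

For small rational $\epsilon'$, the continuous map $y\mapsto y+(A(y)-\lambda\hat A)/L_0$ therefore sends a small cube around $(A^0-\lambda\hat A)/L_0$ into itself. Brouwer's theorem gives $A(y)=\lambda\hat A$. The signals $s_i$ make the likelihoods distinct. ■

Fix any model as in Claim 3. Its only stable parameter is $\theta^*$, since every other column of $\hat A$ has a positive entry: that of a successor, of a stop guard, or of $\theta^*$. By Claim 2, Lemma 3.4 applies.

*Step 5: Mortal machines.*

Claim 4: If the flowchart has no run, then $\mu^n(\theta^*)\to1$ a.s.

Proof: By Lemma 3.2, $\mu^n(\theta^*)$ a.s. tends to one or to zero. Suppose that it tends to zero with positive probability. A guard resists every other parameter except $\theta^*$ and is not stable. So on this event, Lemmas 3.2 and 3.3 show that every guard's probability tends to zero a.s. Fix such a path on which $M^n$ and $\sum_{k<n}d(\mu^k)$ are also $o(n)$.

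By the Arzelà–Ascoli theorem, along a subsequence of $n$,
$$\frac1n\sum_{k<n\tau}\mu^k(p)\longrightarrow y_p(\tau)$$
locally uniformly in $\tau$, for each phase $p$. The $y_p$ are nondecreasing and sum to $\tau$. Put $z(\tau)=\sum_py_p(\tau)v_p$ and $w_i(\tau)=W_i(z(\tau),\tau)$. By (3.1), $x^{\lfloor n\tau\rfloor}/n\to\lambda w(\tau)$ locally uniformly. Hence all $w_i\le0$, and $y_p$ is locally constant where $w_p<0$.

Say that $p$ *leads* at $\tau>0$ if $w_p(\tau)=0$. Some phase always leads. The inequalities for the guards show that no stop gate leads and that any two leaders are linked by an arrow. Comparing heights, there are at most two leaders.

Suppose that $p\to q$ both lead at $\tau$. Nearby, only $y_p$ and $y_q$ move, so $w_q-w_p=z_{\rm in}-z_{\rm out}$ rises at rate at least one. Thus $p$ alone leads just before $\tau$ and $q$ alone just after. Ties are therefore locally finite in $(0,\infty)$, and the leader is constant between them.

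Registers outside the leader do not move, and $z_{\rm in}=z_{\rm out}$ at each change of leader. So the multiset of contents outside the leader is the same at all times. Since $z(\tau)\to0$ as $\tau\to0$, all these contents are zero. Each change therefore occurs exactly when the out register is empty.

No phase leads forever, because $w_q$ would rise at rate one for a successor $q$. After a full wire has been traversed, the eight entry registers are positive, each having been filled for a positive time. On leaving a pop, the other one of $\mathsf a,\mathsf b$ is positive, because the other successor does not lead. So $z$ is eventually an infinite ideal trajectory. This yields a run, a contradiction. ■

*Step 6: Machines that are not mortal.* Take a tame run and discard its first step. Let $\bar z(\tau)$, $\tau\ge1$, be its ideal trajectory, started with stack readings $(\alpha,1-\alpha)$ and scrap $(1,1)$. Denote its phases by $p_0,p_1,\dots$, and let $p_{-1}$ be the phase through which $p_0$ was entered.

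Let $T_h$ be the duration of $p_h$ and $\bar z_h$ the contents at its start. Let $\Lambda_h$ be the linear map from contents of $p_{h-1}\cap p_h$ to contents of $p_h\cap p_{h+1}$ obtained by moving with velocity $v_{p_h}$ until the out register is zero.

Claim 5: For suitable $B$ and $\kappa$, the following hold.

(i) $T_h$ and the eight nonzero entries of $\bar z_h$ lie between $cB^{h/9}$ and $CB^{h/9}$.

(ii) From the midpoint of $p_{h-1}$ (from the start, if $h=0$) to the midpoint of $p_h$, we have $W_i(\bar z(\tau),\tau)\le-cB^{h/9}$ for all $i\notin\{p_{h-1},p_h\}$.

(iii) $\|\Lambda_{h'-1}\cdots\Lambda_h\|\le C\,2^{h/9}B^{(h'-h)/9}$ for $h\le h'$.

Proof: Call a gate and the following wire a *round*. After $k$ rounds each stack pair has total reading $B^k$, and $\alpha\in[\frac18,\frac78]$ by tameness. The scrap after a round is a linear function of the readings before it, with norm at most some $C_\beta$ independent of $B$. Each scrap register also receives at least the total stack content at the exit port. Taking $B\ge2C_\beta$ gives (i), with constants depending only on $\beta$ and $B$.

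On the stretch in (ii), all contents are nonnegative, and those of $p_{h-1}\cap p_h$ are at least half their values in $\bar z_h$. Every other phase omits one of these registers, and every guard involves such a phase. Since $\tau$ is of exact order $B^{h/9}$, (ii) follows for a small $\kappa$ depending only on $\beta$ and $B$.

For (iii) it suffices to consider whole rounds, from round $k$ to round $k'$. Divide by $B$ in each round. Then each stack total $u+u'$ is constant, and $u$ is mapped to $2^ju+c'(u+u')$, where $j$ counts pops minus pushes in these rounds. Tameness gives $j\le k+C$. Since the actual value of $\alpha$ is mapped into $(0,1)$, we have $|c'|\le2^j+1$. Scrap does not affect the stacks, and its rescaled norm after a round is at most half the sum of the scrap and stack norms before it. This proves (iii). ■

Claim 6: Suppose that $|x^0-\lambda W(H\bar z_0,H)|\le C_0$ for a fixed $C_0$. Then $\mu^n(\theta^*)\to0$ with probability tending to one as $H\to\infty$.

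Proof: Write $H_h=HB^{h/9}$. Constants below do not depend on $H$ or $h$. Put $n_0=0$, and let $n_{h+1}$ be the first $n>n_h$ with $x^n_{p_{h+1}}\ge x^n_{p_h}$. Set $p(n)=p_h$ for $n_h\le n<n_{h+1}$, and define

$$z^n=H\bar z_0+\sum_{k<n}v_{p(k)},\qquad\xi^n=x^n-\lambda W(z^n,H+n).$$

By (3.1),
$$|\xi^n|\le C_0+|M^n|+C\sum_{k<n}\big(1-\mu^k(p(k))\big).\tag{3.4}$$

Apply Lemma 3.4 with a small $\epsilon$, specified below. Work on the event that $|M^n|$ and $|\tilde M^n|$ are at most $(H+n)^{2/3}$ for all $n$. By (A1), its probability tends to one. Let $n^*\le\infty$ be the first $n$ with $|\xi^n|>(H+n)^{3/4}$. For large $H$, bounded increments give $|\xi^n|\le2(H+n)^{3/4}$ for all $n\le n^*$.

*The registers track the ideal trajectory until $n^*$.* We show by induction that, for large $H$ and $n_h\le n^*$,
$$|z^{n_h}-H\bar z_h|\le H^{-1/5}H_h,\tag{3.5}$$
and that phase $h$ lasts $HT_h$ blocks up to an error of $2H^{-1/5}H_h$, unless $n^*$ cuts it short.

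Assume (3.5) up to $h$, and the duration bounds before $h$. Then $H+n_h$ is of exact order $H_h$. Up to $\min(n_{h+1},n^*,n_h+2HT_h)$,
$$x^n_{p_{h+1}}-x^n_{p_h}=\lambda(z^n_{\rm in}-z^n_{\rm out})+O(H_h^{3/4}).$$
At the end of each earlier phase $l$, the same identity and bounded increments gave $|z_{\rm in}-z_{\rm out}|\le CH_l^{3/4}$. That switch therefore raised the largest absolute content outside the current phase by at most $CH_l^{3/4}$. Summing over $l$, all contents outside $p_h$ are $O(H_h^{3/4})$.

Meanwhile $z_{\rm out}$ starts within $H^{-1/5}H_h$ of $HT_h$ and falls at unit rate. So, unless $n^*$ comes first, the switch occurs when $z_{\rm out}=O(H_h^{3/4})$. This gives the duration bound. It also shows that the contents $\zeta_h$ of $p_{h-1}\cap p_h$ at $n_h$ satisfy
$$\zeta_{h+1}=\Lambda_h\zeta_h+O(H_h^{3/4}).$$
By Claim 5(iii), the accumulated error at $n_{h+1}$ is at most
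$$C\sum_{l\le h}2^{l/9}B^{(h-l)/9}H_l^{3/4}=CH^{-1/4}H_h\sum_{l\le h}\big(2B^{-1/4}\big)^{l/9}.$$
Since $B>16$, the series converges, and (3.5) follows for $h+1$ when $H$ is large.

*The time $n^*$ is infinite.* Let $J_h$ be the set of $n\le n^*$ between $n_{h-1}+HT_{h-1}/2$ and $n_h+HT_h/2$, with $J_0$ starting at zero. Tracking and Claim 5(ii) give
$$x_i^n\le-cH_h\quad\text{for }n\in J_h,\ i\notin\{p_{h-1},p_h\}.\tag{3.6}$$

Put $Y^n=x^n_{p_h}-x^n_{p_{h-1}}$. Its drift is at least $\lambda$ at both $\delta_{p_{h-1}}$ and $\delta_{p_h}$. So on $J_h$ its drift is at least $\lambda-C_1d(\mu^n)$, where $C_1$ depends only on $D$. Take $\epsilon=\lambda/(2C_1)$. Then (3.3) gives
$$Y^{n'}-Y^n\ge\tfrac\lambda2(n'-n)-CH_h^{2/3}\quad\text{for }n\le n'\text{ in }J_h.$$

On $J_h$ we have $Y^n<0$ before $n_h$, while $Y^{n_h}\ge-2C_0$. Apply the last inequality backward from the last date in $J_h$ before $n_h$, and forward from $n_h$ if $n_h\le n^*$. Using $\mu^n(p_h)\le\min(1,e^{Y^n})$, $\mu^n(p_{h-1})\le\min(1,e^{-Y^n})$ and (3.6), we obtain
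$$\sum_{n\in J_h}\big(1-\mu^n(p(n))\big)\le CH_h^{2/3}.$$

If $n^*$ were finite, every nonempty $J_h$ would have $H_h\le C(H+n^*)$. Summing over $h$ in (3.4) would give $|\xi^{n^*}|\le C(H+n^*)^{2/3}$, contradicting the definition of $n^*$ for large $H$. So $n^*=\infty$, and (3.6) shows that $\mu^n(\theta^*)\to0$. ■

The signal $s_i$ leaves the odds among the other parameters unchanged, and lowers the log-odds of $i$ by an amount between two positive constants. The largest coordinate of $W(H\bar z_0,H)$ is zero. So from any prior, some finite string of blocks leads to a belief satisfying the hypothesis of Claim 6, with $C_0$ independent of $H$.

Since $\theta^*$ is the only stable parameter, Lemma 3.3 and Claim 6 now show that forecasts diverge with positive probability from every prior, and with probability near one from suitable priors. Taking any machine that is not mortal proves Theorem 2.2(b).

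*Step 7: Computing the model.* Let the weights be rational. The rational matrix $\hat A$ is computable from $\mathcal T$, and Steps 5 and 6 use only the properties listed in Claim 3.

Given $S$ and a rational $\ell_*$, these properties are a Boolean combination of polynomial equations and inequalities, with rational coefficients, in the other likelihoods. Indeed, $\lambda$ is a rational multiple of $\log2$, so $A_{ij}=\lambda\hat A_{ij}$ becomes polynomial after exponentiating, raising to an integer power and clearing denominators. By Tarski's theorem [17], one can decide whether such a system has a real solution and, if it does, compute an algebraic one.

Enumerate the pairs $(S,\ell_*)$ until a solution is found. By Claim 3 the search ends. Claims 1, 4 and 6, together with Hooper's theorem, complete the proof of Theorem 2.3(b). ■
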